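\documentclass[11pt,a4paper]{article}
\usepackage{indentfirst}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\s}{\mathbf{s}}
\newcommand{\lcp}{\operatorname{lcp}}

\begin{document}
\title{Jumps in the nonlinear complexity profile of sequences with length $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small {\bf Abstract:}} Along the prefixes of a sequence of length $n$, the nonlinear complexity can jump to a value at least $n/2$ only once. The known description of binary sequences with nonlinear complexity at least $n/2$ is built around this jump. This paper determines how quickly that rigidity is lost below $n/2$. Over every alphabet with at least two symbols and for $1\leq c\leq n-1$, the largest possible number of jumps to values at least $c$ is shown to have order $\min\{\sqrt{n\log n},\,(n/c)\log(2n/c)\}$. The largest total number of jumps lies between $(\frac12-o(1))\sqrt{n\log_2 n}$ and $2\sqrt{n\log_2 n}$, where the lower bound comes from explicit binary sequences. For $1\leq c\leq n/2$, the logarithm of the number of possible sets of jumps to values at least $c$ has order $\min\{\sqrt n,\,n/c\}\log n$. In particular, there are $2^{\Theta(\sqrt n\log n)}$ nonlinear complexity profiles of length $n$.
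\end{quote}

\section{Introduction}

A keystream can be predicted once a short feedback shift register (FSR) generating it is found. The least length of such a register is the linear complexity when the feedback is required to be linear, and the nonlinear (or maximum order) complexity when the feedback is arbitrary \cite{Jansen}; see \cite{Li} for a survey. Since a keystream is observed term by term, one also studies its \emph{profile}, the list of the complexities of its prefixes. A \emph{jump} of the profile is a moment at which the register has to be lengthened, and we call the new length the \emph{level} of the jump. Linear complexity profiles are well understood through continued fractions. There are exponentially many of them, and the number of jumps, known as the jump complexity, can be as large as $\lceil n/2\rceil$ for length $n$ \cite{Nied}.

Less is known in the nonlinear case. Jansen \cite{Jansen} described when a single jump occurs and how high it can be, and this was developed further in \cite{RK,LKK}. The profiles of particular sequences, such as the Thue--Morse sequence, have been computed \cite{SW}. Liang, Zeng, Xiao and Sun \cite{LZXS} showed that each jump of a binary sequence creates exactly one longest pair of identical subsequences with different successors. At most one jump has level at least $n/2$, and they proved that its pair remains unique up to length $n$. Sorting the sequences by the location of this pair, they constructed and counted all binary sequences of length $n$ with nonlinear complexity at least $n/2$. Periodic sequences of high nonlinear complexity were subsequently studied in \cite{YLZHH,YLZ}.

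Our aim is to find out how far this picture extends when $n/2$ is replaced by a smaller threshold $c$. Two quantities measure this. The first is the largest number $J_q(n,c)$ of jumps of level at least $c$ in a $q$-ary sequence of length $n$. For $q=2$ it counts how many pairs can take over the role of the unique pair, one after another. The second is the number $P_q(n,c)$ of ways in which the positions and levels of these jumps can be arranged. We prove that, with absolute implied constants and for all $q\geq2$,
\begin{align*}
J_q(n,c)&=\Theta\Big(\min\Big\{\sqrt{n\log n},\ \frac nc\log\frac{2n}{c}\Big\}\Big) &&\text{for } 1\leq c\leq n-1,\\
\log P_q(n,c)&=\Theta\Big(\min\Big\{\sqrt n,\ \frac nc\Big\}\log n\Big) &&\text{for } 1\leq c\leq n/2.
\end{align*}
So the number of high jumps stays bounded, and the number of their arrangements stays polynomial, exactly when $c$ is at least a constant fraction of $n$. For the total number of jumps we obtain
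\[
\big(\tfrac12-o(1)\big)\sqrt{n\log_2 n}\ \leq\ J_q(n,1)\ \leq\ 2\sqrt{n\log_2 n}.
\]

To our knowledge, neither order of magnitude was known. Jansen's inequality (Lemma \ref{jansen} (ii)) leaves room for $\lfloor n/2\rfloor$ jumps and for exponentially many profiles. In the other direction, the sequence $1\,01\,001\,0001\cdots$ has about $\sqrt n$ jumps up to a constant factor. One might expect this to be optimal, because a jump of level $c$ needs a repetition of length $c-1$. Our construction gains a factor $\sqrt{\log n}$ by letting logarithmically many of these repetitions overlap.

The upper bounds are related to results on string indexing. The irreducible values of the longest common prefix array are known to have sum $O(n\log n)$ \cite{KMP}, and their number is $O(\delta\log^2n)$, where $\delta$ is the substring complexity \cite{KK2}. Those results compare suffixes that are adjacent in lexicographic order. Jumps depend on the order of time, and correspond to irreducible values of the longest previous factor array. Becker et al.\ \cite{BCG} point out that the techniques of \cite{KK2} do not apply to that array. Our main tool, Proposition \ref{key}, holds for an arbitrary order, and it gives both bounds for the longest previous factor array as a by-product (Corollary \ref{lpf}).

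Section \ref{Sec2} fixes the notation and states the results that we quote. Section \ref{Sec3} proves the properties of repeated subsequences behind the upper bounds. Section \ref{Sec4} gives the construction and determines the order of $J_q(n,c)$. Profiles are counted in Section \ref{Sec5}, and Section \ref{Sec6} lists what remains open.

\section{Preliminaries}\label{Sec2}

Let $q\geq2$ and $n\geq 2$, and let $\s_n=(s_0,\cdots,s_{n-1})$ be a sequence over $\mathbb{Z}_q$. A subsequence always consists of consecutive terms. Logarithms are to base $2$, and all implied constants are absolute. We use the following notation.
\begin{itemize}
\item $S[a,b)=(s_a,\cdots,s_{b-1})$ for $0\leq a\leq b\leq n$, and $\s_t=S[0,t)$;
\item $c_t=nlc(\s_t)$ is the least length of an FSR generating $\s_t$, which is $0$ if $\s_t$ is constant;
\item $\lcp(U,V)$ is the length of the longest common prefix of two sequences $U$ and $V$;
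\item a \emph{cut} is an integer $i$ with $0\leq i\leq n$, viewed as splitting $\s_n$ into $S[0,i)$ and $S[i,n)$;
\item for cuts $i\neq j$, $\lambda(i,j)$ is the length of the longest common suffix of $S[0,i)$ and $S[0,j)$, and $\rho(i,j)=\lcp(S[i,n),S[j,n))$.
\end{itemize}

\begin{defn}
A position $t$ with $1\leq t\leq n-1$ is a jump of $\s_n$ if $c_{t+1}>c_t$, and its level is $c_{t+1}$. For an integer $c\geq1$, the $c$-profile of $\s_n$ is the set of pairs $(t,c_{t+1})$, where $t$ runs through the jumps of level at least $c$. As $\s_n$ runs through $\mathbb{Z}_q^n$, the largest size of a $c$-profile is denoted by $J_q(n,c)$, and the number of distinct $c$-profiles by $P_q(n,c)$.
\end{defn}

Different jumps have different levels, and appending terms to a sequence preserves its jumps and their levels. The $1$-profile carries the same information as the profile $(c_1,\cdots,c_n)$.

\begin{lem}[\cite{Jansen}; see also {\cite[Lemmas 1 and 2]{LZXS}}]\label{jansen}
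{\rm (i)} With the convention $\max\emptyset=0$,
\begin{equation}\label{nlc}
c_t=\max\{1+\lambda(i,j)\ :\ 0\leq i<j<t,\ s_i\neq s_j\}.
\end{equation}

{\rm (ii)} If $t$ is a jump, then $c_t+c_{t+1}\leq t$.
\end{lem}

By (\ref{nlc}), the profile of a binary sequence does not change when it is read over $\mathbb{Z}_q$. It therefore suffices to prove lower bounds for $q=2$.

\begin{remark}\label{one}
The sequence $0^{n-1}1$ gives $J_q(n,c)\geq1$ for $c\leq n-1$. By Lemma \ref{jansen} (ii), a second jump of level at least $c$ requires $n\geq2c+2$, and $0^c10^{c+1}$ shows that this length suffices. In particular, $J_q(n,c)=1$ and $P_q(n,c)\leq n^2$ in the range $n/2\leq c\leq n-1$ treated in \cite{LZXS}.
\end{remark}

We also need the synchronizing sets of Kempa and Kociumaka. Here $p$ is a period of $S[a,b)$ if $s_i=s_{i+p}$ for $a\leq i<b-p$.

\begin{lem}[{\cite[Definition 3.1, Fact 3.3 and Proposition 8.10]{KK1}}]\label{sync}
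For every sequence $\s_n$ and every integer $\tau$ with $1\leq\tau\leq n/2$, there is a set $A_0\subseteq\{0,\cdots,n-2\tau\}$ of size $O(n/\tau)$ with the following properties.

{\rm (i)} If $i\in A_0$ and $S[i,i+2\tau)=S[j,j+2\tau)$, then $j\in A_0$.

{\rm (ii)} If $b-a\geq3\tau-1$ and the least period of $S[a,b)$ exceeds $\tau/3$, then $A_0$ contains some $i$ with $a\leq i\leq b-2\tau$.
\end{lem}

\section{Some properties of repeated subsequences}\label{Sec3}

This section shows that the repetitions which cause jumps cannot overlap too much. We first prove an inequality for an ordered list of pairs of sequences, and then apply it to the two sides of the cuts of $\s_n$.

\subsection{An inequality for pairs of sequences}

We begin with an estimate for $2\times2$ tables.

\begin{lem}\label{table}
Let $w\geq1$ and $x,y,z\geq0$ be integers with sum $N$. Put $\zeta=z/(x+y+z)$ if $z>0$, and $\zeta=0$ otherwise. Then the numbers
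\[
E=\zeta+\Big(\frac{y+z}{N}-\frac{y}{w+y}\Big)+\Big(\frac{x+z}{N}-\frac{x}{w+x}\Big)
\quad\text{and}\quad
Q=\frac{\binom{N}{w+x}}{\binom{w+y}{w}\binom{x+z}{x}}
\]
satisfy $E\leq2\log Q$.
\end{lem}

\begin{proof}
Both $E$ and $Q$ are symmetric in $x$ and $y$. Vandermonde's identity reads
\begin{equation}\label{vand}
\binom{N}{w+x}=\sum_{r}\binom{w+y}{w+r}\binom{x+z}{x-r},
\end{equation}
so $Q\geq1$. If $z=0$, then $E\leq0$ and we are done.

Suppose that $z>0$ and $xy=0$, say $y=0$. Then
\[
E=\frac{z}{x+z}+\Big(\frac{w}{x+w}+\frac{z-w}{N}\Big),\qquad
Q=\prod_{i=1}^{z}\Big(1+\frac{w}{x+i}\Big)=\prod_{i=1}^{w}\Big(1+\frac{z}{x+i}\Big).
\]
Let $\sigma=\sum_{i=1}^{\max\{w,z\}}1/(x+i)$. Since $\log(1+\xi)\geq\xi$ for $0\leq\xi\leq1$, we have $\log Q\geq\sigma$. The first $z$ terms of $\sigma$ add up to at least $z/(x+z)$. The first $w$ terms add up to at least $w/(x+w)$, and each further term is at least $1/N$. Hence $E\leq2\sigma\leq2\log Q$.

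Finally, suppose that $x,y,z>0$. Put $\theta=\ln\frac{wz}{xy}$ and $\eta=\min\{1,|\theta|/4\}$. The number $(y+z)/N$ lies between $y/(w+y)$ and $z/(x+z)$. The values of $\ln\frac{\xi}{1-\xi}$ at these two points differ by $|\theta|$, and this function has derivative at least $4$. So the first bracket in the definition of $E$ is at most $\eta$. By symmetry so is the second, and $E\leq1+2\eta$. The terms $r=0,\pm1$ of (\ref{vand}) give
\[
Q\geq1+\frac{xy}{(w+1)(z+1)}+\frac{wz}{(x+1)(y+1)}\geq1+\frac{\cosh\theta}{2}\geq\frac32+4\eta^2.
\]
By Taylor's formula, $2^\eta\leq1+0.7\eta+0.5\eta^2$ on $[0,1]$, so $2^{1/2+\eta}\leq1.42+\eta+0.71\eta^2$. Thus
\[
Q-2^{1/2+\eta}\geq3.29\eta^2-\eta+0.08>0,
\]
because this quadratic has negative discriminant. Therefore $2\log Q\geq1+2\eta\geq E$.
\end{proof}

The proof of the next proposition follows the child of each tree node that holds the earliest element, and pays for changes of this child with a potential. This way of counting goes back to Sleator and Tarjan \cite{ST}. Here it is carried out in two trees at once.

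\begin{prop}\label{key}
Let $(U_1,V_1),\cdots,(U_m,V_m)$ be pairs of finite sequences over any alphabet. Let $e_i$ be the number of maximal elements, in the coordinatewise order, of the set
\[
D_i=\{(\lcp(U_i,U_j),\lcp(V_i,V_j))\ :\ 1\leq j<i\}.
\]
Then $e_1+\cdots+e_m\leq2\log(m!)$.
\end{prop}

\begin{proof}
Pad $U_i$ and $V_i$ with one or more copies of a new symbol, different for each $i$, so that all $2m$ sequences have the same length. This does not change any $D_i$. Then replace the symbols by distinct binary blocks of a common length $h$. The monotone map $(\xi,\xi')\mapsto(\lfloor\xi/h\rfloor,\lfloor\xi'/h\rfloor)$ sends the new $D_i$ onto the former one, so $e_i$ does not decrease. We may thus assume that the $U_i$ are distinct binary sequences of a common length $H$, and that so are the $V_i$.

For binary sequences $u,v$ of lengths $|u|,|v|\leq H$, define the \emph{box}
\[
B(u,v)=\{i\ :\ u\text{ is a prefix of }U_i\text{ and }v\text{ is a prefix of }V_i\}.
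\]
If $|u|<H$, the box splits into the \emph{rows} $B(u0,v)$ and $B(u1,v)$. Let $\varphi(u,v)$ be the proportion of the box lying in the row that does not contain $\min B(u,v)$, and let $\beta(u,v)=\binom{|B(u,v)|}{|B(u0,v)|}$. If $|v|<H$, the box splits into the \emph{columns} $B(u,v0)$ and $B(u,v1)$. Let $\psi(u,v)$ be the proportion lying in the column that does not contain $\min B(u,v)$. For an empty box put $\varphi=\psi=0$. For $|u|,|v|<H$ set
\begin{align*}
\Delta(u,v)&=\big(\varphi(u,v)-\varphi(u,v0)-\varphi(u,v1)\big)+\big(\psi(u,v)-\psi(u0,v)-\psi(u1,v)\big),\\
Q(u,v)&=\frac{\beta(u,v)}{\beta(u,v0)\,\beta(u,v1)}.
\end{align*}
A box with $|u|=H$ or $|v|=H$ has at most one element, so there $\varphi=\psi=0$ and $\beta=1$ whenever they are defined. Writing $\epsilon$ for the empty sequence, we obtain by telescoping
\begin{equation}\label{tele}
\sum_{u,v}\Delta(u,v)=\sum_u\varphi(u,\epsilon)+\sum_v\psi(\epsilon,v)\geq0,\qquad
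\prod_{u,v}Q(u,v)=\prod_u\beta(u,\epsilon)=m!,
\end{equation}
where $u$ and $v$ run through the sequences of length less than $H$.

Let $\chi(u,v)$ be the number of $i\in B(u,v)$ for which $(|u|,|v|)$ is a maximal element of $D_i$. Then $\sum_ie_i=\sum_{u,v}\chi(u,v)$. Such an $i$ is not the least element of the box, but by maximality it is the least element of its row and of its column. So it shares neither a row nor a column with $\min B(u,v)$, and $\chi(u,v)\leq1$. By (\ref{tele}) it is enough to prove
\begin{equation}\label{local}
\chi(u,v)+\Delta(u,v)\leq2\log Q(u,v).
\end{equation}

Both sides vanish for an empty box. Otherwise, record the sizes of the intersections of rows and columns in a table $\left(\begin{smallmatrix}w&x\\ y&z\end{smallmatrix}\right)$, arranged so that $\min B(u,v)$ lies in the upper left cell. Then $Q(u,v)$ is the number $Q$ of Lemma \ref{table}, and
\[
\Delta(u,v)=\Big(\frac{y+z}{N}-\frac{y}{w+y}-\varphi'\Big)+\Big(\frac{x+z}{N}-\frac{x}{w+x}-\psi'\Big),
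\]
where $\varphi'\geq0$ is the value of $\varphi$ on the second column and $\psi'\geq0$ is the value of $\psi$ on the second row. If $\chi(u,v)=1$, the lower right cell contains the least element of the second column and of the second row. In that case $z>0$, $\varphi'=x/(x+z)$ and $\psi'=y/(y+z)$, so $1-\varphi'-\psi'\leq\zeta$. Hence $\chi(u,v)-\varphi'-\psi'\leq\zeta$ in all cases. The left side of (\ref{local}) is therefore at most $E$, and Lemma \ref{table} finishes the proof.
\end{proof}

\subsection{Old intervals and their anchors}

An interval $[a,b)$ is specified by two cuts $a\leq b$. It contains the cuts $a,\cdots,b$ and the intervals formed by them.

\begin{defn}
An interval $[a,b)$ is old if $S[a,b)=S[a-d,b-d)$ for some $d$ with $1\leq d\leq a$. The largest such $d$ is its distance. We denote by $\mathcal M$ the set of old intervals contained in no other old interval. Given a set $A$ of cuts, an anchor in $A$ of an interval $[a,b)\in\mathcal M$ with distance $d$ is a cut $i$ such that $a\leq i\leq b$ and $i,\,i-d\in A$.
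\end{defn}

Every interval contained in an old interval is old. The next lemma is a form of the link between nonlinear complexity and Lempel--Ziv parsing studied in \cite{LKK}.

\begin{lem}\label{jumpold}
If $t$ is a jump of level $l$, then $[t-l+1,t)\in\mathcal M$.
\end{lem}

\begin{proof}
Put $a=t-l+1$. By (\ref{nlc}) there is $i<t$ with $s_i\neq s_t$ and $\lambda(i,t)=l-1$, so $[a,t)$ is old. If $[a,t+1)$ were old, then $S[a,t)$ would occur inside $\s_t$ with both successors $s_i$ and $s_t$. This would give $c_t\geq l$, which is false. If $[a-1,t)$ were old, then $\lambda(j,t)\geq l$ for some $j<t$. Since $c_{t+1}=l$, this forces $s_j=s_t$, and $[a,t+1)$ would again be old.
\end{proof}

\begin{lem}\label{anchors}
Let $A$ be a set of cuts.

{\rm (i)} If $i$ is an anchor in $A$ of an interval $[a,b)\in\mathcal M$ with distance $d$, then $\lambda(i-d,i)=i-a$ and $\rho(i-d,i)=b-i$.

{\rm (ii)} The number of pairs consisting of an interval of $\mathcal M$ and one of its anchors in $A$ is at most $2\log(|A|!)$.
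\end{lem}

\begin{proof}
For every cut $j<i$, the interval $[i-\lambda(j,i),i+\rho(j,i))$ is old. So if $(\lambda(j,i),\rho(j,i))\geq(i-a,b-i)$ coordinatewise, then equality holds by the maximality of $[a,b)$. Taking $j=i-d$ proves (i).

Now list the cuts $i\in A$ in increasing order, let $U_i$ be $S[0,i)$ read backwards, and let $V_i=S[i,n)$. We have just shown that $(i-a,b-i)$ is a maximal element of the corresponding set $D_i$. Together with $i$, this element determines $[a,b)$. Thus (ii) follows from Proposition \ref{key}.
\end{proof}

Long intervals can all be anchored in a small set. The method, which combines synchronizing sets with Lyndon words at the beginning of periodic stretches, is taken from \cite{CKPR}. A Lyndon word is a sequence that is lexicographically smaller than each of its nontrivial cyclic shifts.

\begin{lem}\label{sparse}
For every integer $c$ with $1\leq c\leq n$, there is a set $A$ of $O(n/c)$ cuts in which every $[a,b)\in\mathcal M$ with $b-a+1\geq c$ has an anchor.
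\end{lem}

\begin{proof}
For $c\leq2$ take all cuts. Otherwise put $\tau=\lfloor c/3\rfloor$ and take $A_0$ from Lemma \ref{sync}. Let $A_1$ consist of the cuts $i\leq n-2\tau$ for which there is a Lyndon word $R$ of length at most $\tau/3$ such that $S[i,i+2\tau)$ is a prefix of $RRR\cdots$ and $S[0,i)$ does not end with $RR$. Put $A=A_0\cup A_1$.

We first bound $|A_1|$. Let $i,i'\in A_1$ with $i<i'\leq i+\tau$, and let $R,R'$ be corresponding Lyndon words, of lengths $p,p'$. The sequence $S[i',i+2\tau)$ has periods $p$ and $p'$ and length at least $p+p'$. By the theorem of Fine and Wilf \cite{FW}, it has period $\gcd(p,p')$. It begins with $R'$ and also with a cyclic shift of $R$, and neither of these is a power of a shorter sequence. Hence $p=p'$, $R=R'$ and $p$ divides $i'-i$. Since $S[0,i')$ does not end with $RR$, we get $i'=i+p$. So any $\tau+1$ consecutive cuts include at most two elements of $A_1$, and $|A|=O(n/c)$.

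Let $[a,b)\in\mathcal M$ have distance $d$ and satisfy $b-a\geq c-1\geq3\tau-1$. Let $p$ be the least period of $S[a,b)$. If $p>\tau/3$, Lemma \ref{sync} provides an anchor in $A_0$.

If $p\leq\tau/3$, choose $o$ with $0\leq o<p$ such that $R=S[a+o,a+o+p)$ is a Lyndon word. This is possible because $p$ is the least period. Then $S[a+o,b)$ is a prefix of $RRR\cdots$ of length at least $2\tau$. If $S[0,a+o)$ ended with $RR$, then $S[a-1-p,b)$ would have period $p$. So $[a-1,b)$ would be old, contrary to $[a,b)\in\mathcal M$. If $S[0,a-d+o)$ ended with $RR$, then $S[a,b)$ would also occur at $a-d-p$, contrary to the maximality of $d$. Hence $a+o$ is an anchor in $A_1$.
\end{proof}

\subsection{Upper bounds for the number of jumps}

\begin{thm}\label{upper}
The levels of all jumps of a sequence $\s_n$ over $\mathbb{Z}_q$ add up to at most $2\log(n!)$. Moreover,
\[
J_q(n,1)\leq2\sqrt{n\log n}\qquad\text{and}\qquad J_q(n,c)=O\Big(\frac nc\log\frac{2n}c\Big)\quad\text{for }1\leq c\leq n-1.
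\]
\end{thm}

\begin{proof}
By Lemma \ref{jumpold}, different jumps give different intervals of $\mathcal M$. The interval of a jump of level $l$ has $l$ anchors in $\{0,\cdots,n-1\}$, so the first statement follows from Lemma \ref{anchors} (ii). If there are $J$ jumps, their levels are distinct positive integers, and so $J^2/2\leq2n\log n$. For the last bound, apply Lemma \ref{anchors} (ii) to the set given by Lemma \ref{sparse}.
\end{proof}

The following consequence is not needed later. The longest previous factor array is defined by $\mathrm{LPF}[0]=0$ and $\mathrm{LPF}[a]=\max\{l:[a,a+l)\text{ is old}\}$ for $1\leq a<n$. The entry at $a$ is \emph{irreducible} if $a=0$ or $\mathrm{LPF}[a]>\mathrm{LPF}[a-1]-1$. The substring complexity is $\delta=\max_{l\geq1}N_l/l$, where $N_l$ is the number of distinct subsequences of length $l$.

\begin{cor}\label{lpf}
For every sequence of length $n$, the irreducible entries of $\mathrm{LPF}$ have sum at most $2\log((n+1)!)$, and their number is $O(\delta\log^2n)$.
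\end{cor}

\begin{proof}
An irreducible entry at $a\geq1$ gives $[a,a+\mathrm{LPF}[a])\in\mathcal M$. The bound on the sum follows from Lemma \ref{anchors} (ii), with $A$ the set of all cuts.

At most one interval of $\mathcal M$ ends at $n$. Among the others, consider those with $l\leq b-a+1<2l$, where $l\leq n$ is a power of $2$. Let $A$ be the set of cuts contained in some interval of length less than $2l$ that is not old. If $[a,b)$ has distance $d$, then neither $[a,b+1)$ nor $[a-d,b-d)$ is old, so $[a,b)$ has at least $l$ anchors in $A$. If $i\in A$ and $2l\leq i\leq n-2l$, then $[i-2l,i+2l)$ is not old, that is, it is the first occurrence of a subsequence of length $4l$. Hence $|A|\leq N_{4l}+4l\leq8\delta l$. By Lemma \ref{anchors} (ii), each $l$ accounts for at most $16\delta\log(n+1)$ intervals, and there are at most $1+\log n$ values of $l$.
\end{proof}

\section{Construction of binary sequences with many jumps}\label{Sec4}

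We now show that the bounds on $J_q$ in Theorem \ref{upper} have the right order. The sequences are described by the distances between consecutive ones.

\subsection{Sequences with prescribed gaps}

For positive integers $g_0,\cdots,g_{M-1}$, called \emph{gaps}, put
\[
\Gamma(g_0,\cdots,g_{M-1})=0^{g_0-1}1\;0^{g_1-1}1\cdots0^{g_{M-1}-1}1,
\]
and call $0^{g_p-1}1$ block $p$. Set $g_p=0$ for $p<0$. For $0\leq p'<p$ with $g_{p'}\neq g_p$, let $\kappa=\kappa(p',p)$ be the least positive integer with $g_{p'-\kappa}\neq g_{p-\kappa}$, so that $\kappa\leq p'+1$, and define
\[
\mu(p',p)=\sum_{r=0}^{\kappa}\min\{g_{p'-r},g_{p-r}\}.
\]

\begin{lem}\label{gaps}
Let $i<j$ be positions of $\Gamma(g_0,\cdots,g_{M-1})$ lying in blocks $p'$ and $p$, respectively.

{\rm (i)} If $g_{p'}\neq g_p$ and each of $s_i,s_j$ is the $\min\{g_{p'},g_p\}$th term of its block, then $s_i\neq s_j$ and $1+\lambda(i,j)=\mu(p',p)$.

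{\rm (ii)} In every other case with $s_i\neq s_j$, we have $1+\lambda(i,j)\leq g_p$.
\end{lem}

\begin{proof}
Let $o'$ and $o$ be the numbers of terms preceding $s_i$ and $s_j$ within their blocks. These terms are zeros, and every block is preceded by a one or by nothing. So if $o\neq o'$, then $\lambda(i,j)=\min\{o,o'\}<g_p$. If $o=o'$, then $s_i\neq s_j$ holds exactly in the situation of (i). In that situation, reading backwards from $i$ and $j$, we meet $o$ zeros, then $\kappa-1$ identical blocks, and then exactly $\min\{g_{p'-\kappa},g_{p-\kappa}\}$ further common terms.
\end{proof}

\subsection{A weighted binary counter}

We list the integers $0,1,2,\cdots$ in binary, with one gap for each digit. Concatenated counters are a familiar source of repetitions; see \cite{ABFY} and the lower bounds in \cite{KK2}. For our purpose each repetition must also be slightly longer than all earlier ones, and the weights below are chosen to achieve this.

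Fix integers $k\geq2$, $0\leq h\leq k$ and $f\geq1$. Put
\[
\gamma_i=\begin{cases}f+i+k2^i,&\text{if }0\leq i<h,\\ f+i,&\text{if }h\leq i<k,\end{cases}
\qquad G=\gamma_0+\cdots+\gamma_{k-1}.
\]
For $0\leq x<2^k$, write $x=\sum_{i=0}^{k-1}x_i2^i$ with $x_i\in\{0,1\}$, and define
\begin{equation}\label{counter}
g_{kx+i}=\gamma_i+k2^ix_i\qquad\text{for }0\leq i<k.
\end{equation}
The $k$ gaps belonging to $x$ have sum $G+kx$, and $g_p\equiv f+p\pmod k$ for $p\geq0$. Call the index $p=kx+i$ \emph{good} if $i<h$, $x_i=1$ and $x\not\equiv0\pmod{2^i}$.

\begin{thm}\label{construction}
For the gaps in (\ref{counter}) and $0\leq p<k2^k$, we have
\[
nlc(\Gamma(g_0,\cdots,g_p))\leq G+f+p,
\]
with equality if $p$ is good. Consequently, every block with a good index $p$ contains a jump of level $G+f+p$.
\end{thm}

\begin{proof}
Let $p=kx+i$ with $0\leq i<k$, and put $W_p=g_{p-1}+\cdots+g_{p-k+1}$. We first show that
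\begin{equation}\label{window}
\gamma_i+W_p\leq G+k(x-2^ix_i),\quad\text{with equality if }x\not\equiv0\pmod{2^i}.
\end{equation}
This is clear for $x=0$. For $x\geq1$, the gaps in $W_p$ record the digits of $x$ below $i$ and the digits of $x-1$ above $i$. Hence
\[
\gamma_i+W_p=G+k\Big((x\bmod2^i)+2^{i+1}\Big\lfloor\frac{x-1}{2^{i+1}}\Big\rfloor\Big),
\]
which gives (\ref{window}). In particular, $g_p+W_p\leq G+kx\leq G+p$.

The claimed bound increases with $p$. By (\ref{nlc}) and Lemma \ref{gaps}, it therefore suffices to show that $\mu(p',p)\leq G+f+p$ whenever $p'<p$ and $g_{p'}\neq g_p$. If $\kappa=\kappa(p',p)<k$, then $\mu(p',p)\leq g_p+W_p$ and we are done.

Suppose that $\kappa\geq k$. Then $g_{p'-1}=g_{p-1}>0$, so $p'\equiv p\pmod k$ and $p'=kx'+i$ with $x'<x$. The digits of $x$ and $x'$ below $i$ agree and their digits at $i$ differ, so $x-x'$ is an odd multiple of $2^i$. If $x'>0$, the digits of $x-1$ and $x'-1$ at $i$ therefore differ as well. If $x'=0$, then $g_{p'-k}=0<g_{p-k}$. In both cases $\kappa=k$ and $\min\{g_{p'-k},g_{p-k}\}\leq\gamma_i$, with equality if $x'>0$. Also $\min\{g_{p'},g_p\}=\gamma_i$. Applying (\ref{window}) to $p'$, we obtain
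\begin{equation}\label{chain}
\begin{aligned}
\mu(p',p)&\leq2\gamma_i+W_{p'}\leq\gamma_i+G+kx'\\
&\leq(f+i+k2^i)+G+k(x-2^i)=G+f+p.
\end{aligned}
\end{equation}

Now let $p$ be good, and take $x'=x-2^i$ and $p'=kx'+i$. Then $x$ and $x'$ differ only in the digit at $i$, and neither is divisible by $2^i$. Subtracting $1$ from them changes only digits below $i$. Hence $g_{p'}\neq g_p$ and $\kappa(p',p)\geq k$. Since $x'>0$, $x'_i=0$, $x'\not\equiv0\pmod{2^i}$ and $i<h$, every step of (\ref{chain}) is an equality. Thus the nonlinear complexity equals $G+f+p$ after block $p$, while it is at most $G+f+p-1$ before that block.
\end{proof}

\begin{cor}\label{count}
Let $X\leq2^k$ be a positive multiple of $2^h$. Then $\Gamma(g_0,\cdots,g_{kX-1})$ has length $XG+kX(X-1)/2$, and it has at least $X(h-2)/2$ jumps of level greater than $G$.
\end{cor}

\begin{proof}
The length is $\sum_{x<X}(G+kx)$. For each $i<h$, exactly $X(1-2^{-i})/2$ of the integers $x<X$ make $kx+i$ good. Summing over $i$ gives at least $X(h-2)/2$ good indices.
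\end{proof}

\begin{example}
For $k=h=3$ and $f=1$, we have $(\gamma_0,\gamma_1,\gamma_2)=(4,8,15)$ and $G=27$. The gaps
\begin{gather*}
4,8,15,\quad7,8,15,\quad4,14,15,\quad7,14,15,\\
4,8,27,\quad7,8,27,\quad4,14,27,\quad7,14,27
\end{gather*}
define a binary sequence of length $300$. Table \ref{Tab1} lists the good indices and the repetitions that produce the levels $28+p$. The repetitions for $p=22$ and $p=23$ overlap, and their lengths differ by one.
\end{example}

\begin{table}[ht]
\caption{Jumps at the good indices for $k=h=3$ and $f=1$.}\label{Tab1}
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$p$&$p'$&$(g_{p'-3},\cdots,g_{p'})$&$(g_{p-3},\cdots,g_p)$&level\\
\hline\hline
$10$&$4$&$(8,15,7,8)$&$(14,15,7,14)$&$38$\\
$17$&$5$&$(15,7,8,15)$&$(27,7,8,27)$&$45$\\
$20$&$8$&$(15,4,14,15)$&$(27,4,14,27)$&$48$\\
$22$&$16$&$(8,27,7,8)$&$(14,27,7,14)$&$50$\\
$23$&$11$&$(15,7,14,15)$&$(27,7,14,27)$&$51$\\
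\hline
\end{tabular}
\end{center}
\end{table}

\subsection{The largest number of jumps}

\begin{thm}\label{main}
Let $q\geq2$.

{\rm (i)} As $n\to\infty$, we have $(\frac12-o(1))\sqrt{n\log n}\leq J_q(n,1)\leq2\sqrt{n\log n}$.

{\rm (ii)} For $1\leq c\leq n-1$, we have
\[
J_q(n,c)=\Theta\Big(\min\Big\{\sqrt{n\log n},\ \frac nc\log\frac{2n}{c}\Big\}\Big).
\]
\end{thm}

\begin{proof}
The upper bounds follow from Theorem \ref{upper}. For the lower bounds it is enough to give binary sequences of length at most $n$.

(i) For large $n$, take $k=\lceil\frac12\log n\rceil$, $h=k-\lceil2\log k\rceil$ and $f=1$. Put $Y=\sqrt{2n/k}$, so that $Y\leq2^k$. We have $2^h\leq2\sqrt n/k^2$ and $G/k\leq k+2^h$, so both numbers are $o(Y)$. Let $X$ be the largest multiple of $2^h$ with $X+G/k\leq Y$. Then $X=(1-o(1))Y$. The sequence of Corollary \ref{count} has length at most $\frac k2(X+G/k)^2\leq n$, and its number of jumps is at least
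\[
\frac{X(h-2)}2=(1-o(1))\sqrt{\frac{nk}{2}}=\Big(\frac12-o(1)\Big)\sqrt{n\log n}.
\]

(ii) Since $J_q(n,c)\geq1$ by Remark \ref{one}, we may assume that $n$ is large and $n/c\geq2^7$. If $c\leq\frac14\sqrt{n\log n}$, the result follows from (i), because fewer than $c$ jumps have level below $c$.

If $c>\frac14\sqrt{n\log n}$, take $k=h=\lfloor\log(n/c)\rfloor-4\geq3$, $f=\lceil c/k\rceil$ and $X=2^k$. Then $k2^k\leq(n\log n)/(16c)<c$. Hence
\[
c\leq G=kf+\frac{k(k-1)}2+k(2^k-1)\leq3c.
\]
The sequence of Corollary \ref{count} has length at most $2^k(G+k2^k)\leq4c\,2^k\leq n$. It has at least $2^{k-1}(k-2)=\Omega(\frac nc\log\frac{2n}c)$ jumps of level greater than $c$.
\end{proof}

\section{Enumeration of nonlinear complexity profiles}\label{Sec5}

Recording the position and level of each jump would take $O(\log n)$ bits per jump, or $O(\sqrt n\log^{3/2}n)$ bits per profile. The true order is smaller, because the anchors give a shorter description.

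\begin{prop}\label{Pupper}
For $1\leq c\leq n$, we have $\log P_q(n,c)=O((n/c)\log n)$.
\end{prop}

\begin{proof}
Given $\s_n$, take the set $A$ of Lemma \ref{sparse} and define
\[
\widetilde c_t=\max\{1+\lambda(j,i)+\rho(j,i)\ :\ i,j\in A,\ j<i,\ i+\rho(j,i)<t\}\quad\text{for }1\leq t\leq n.
\]
If $r=\rho(j,i)$ and $i+r<t$, then $s_{j+r}\neq s_{i+r}$ and $\lambda(j+r,i+r)=\lambda(j,i)+r$. So $\widetilde c_t\leq c_t$ by (\ref{nlc}). If $c_t\geq c$, let $b<t$ be the jump of level $c_t$. By Lemmas \ref{jumpold} and \ref{sparse}, the interval $[b-c_t+1,b)$ has an anchor in $A$, and Lemma \ref{anchors} (i) gives $\widetilde c_t\geq c_t$. Thus $c_t\geq c$ if and only if $\widetilde c_t\geq c$, and then the two are equal. It follows that $A$ and the values of $\lambda$ and $\rho$ on pairs from $A$ determine the $c$-profile.

List the cuts $i\in A$ in the lexicographic order of $S[i,n)$. The value of $\rho$ on any two of them is the minimum of its values on the adjacent pairs between them. The same holds for $\lambda$, using the order of the reversed prefixes. All the data are therefore determined by four lists, each of $O(n/c)$ integers from $\{0,\cdots,n\}$.
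\end{proof}

\begin{prop}\label{Plower}
Let $c,k,V$ be positive integers with $c\leq V$, $k\leq V$ and $14kV\leq n$. Then $P_2(n,c)\geq V^{k-1}$.
\end{prop}

\begin{proof}
Choose distinct integers $u_1,\cdots,u_k\in\{1,\cdots,2V\}$ with $u_1=1$. There are at least $V^{k-1}$ choices. Consider the binary sequence whose gaps are the triples
\[
(u_j,\ 4V+2j-1,\ 4V+2j)\qquad\text{for }j=1,\cdots,k.
\]
Its length is at most $14kV\leq n$. Its gaps are distinct and at most $6V$, so
\[
\mu(p',p)=\min\{g_{p'},g_p\}+\min\{g_{p'-1},g_{p-1}\}.
\]
This exceeds $8V$ exactly when $p'$ and $p$ are the last blocks of two triples $i<j$, and it then equals $8V+4i-1$. By (\ref{nlc}) and Lemma \ref{gaps}, for each $i$ with $1\leq i<k$ there is a jump of level $8V+4i-1$ at the $(4V+2i)$th term of the last block of triple $i+1$. The position of this jump determines $u_1+\cdots+u_{i+1}$. After the sequences are extended arbitrarily to length $n$, different choices therefore have different $c$-profiles.
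\end{proof}

\begin{thm}\label{profiles}
For $q\geq2$ and $1\leq c\leq n/2$, we have
\[
\log P_q(n,c)=\Theta\Big(\min\Big\{\sqrt n,\ \frac nc\Big\}\log n\Big).
\]
In particular, the sequences of length $n$ over $\mathbb{Z}_q$ have $2^{\Theta(\sqrt n\log n)}$ distinct nonlinear complexity profiles.
\end{thm}

\begin{proof}
Put $V=\max\{c,\lceil\sqrt n\rceil\}$, so that $n/V=\Theta(\min\{\sqrt n,n/c\})$. Each level is attained by at most one jump, and hence $P_q(n,c)\leq n^{V-c}P_q(n,V)$. Since $V-c=O(n/V)$, the upper bound follows from Proposition \ref{Pupper}.

For the lower bound put $k=\lfloor n/(14V)\rfloor\leq V$. If $k\geq2$, Proposition \ref{Plower} gives
\[
\log P_q(n,c)\geq\frac{k-1}{2}\log n=\Omega\Big(\frac nV\log n\Big).
\]
If $k\leq1$, then $n/V<28$. The zero sequence and the sequences $0^l10^{n-l-1}$ with $c\leq l\leq n-1$ have distinct $c$-profiles, because the first jump of $0^l10^{n-l-1}$ has level $l$. So $P_q(n,c)\geq n/2+1$, which suffices.
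\end{proof}

\begin{remark}
For $c\geq n/2$, the sequences are grouped in \cite{LZXS} by their nonlinear complexity and the positions of the unique pair. There are polynomially many groups, and the group of a sequence determines its $c$-profile. By Theorem \ref{profiles}, any grouping with the latter property needs $n^{\Omega(n/c)}$ groups when $\sqrt n\leq c\leq n/2$, and $n^{O(n/c)}$ groups are enough. This limitation concerns descriptions that record all jumps of level at least $c$. It does not rule out counting the sequences of a given nonlinear complexity by other means.
\end{remark}

\section{Conclusion}\label{Sec6}

We determined, up to constant factors, the largest number of jumps of level at least $c$ for $1\leq c\leq n-1$, and the logarithm of the number of $c$-profiles for $1\leq c\leq n/2$. A sequence of length $n$ can have order $\sqrt{n\log n}$ jumps and no more, and there are $2^{\Theta(\sqrt n\log n)}$ profiles. Binary sequences already attain both orders. The leading constants are not determined here. In particular, we do not know whether $J_2(n,1)/\sqrt{n\log n}$ converges; by Theorem \ref{main}, all its limit points lie in $[\frac12,2]$.

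\begin{thebibliography}{99}

\bibitem{ABFY} N. \'Alvarez, V. Becher, P. A. Ferrari and S. A. Yuhjtman, Perfect necklaces, \emph{Adv. Appl. Math.} 80 (2016), 48--61.

\bibitem{BCG} R. Becker, D. Cenzato, T. Gagie, R. Groot Koerkamp, S.-H. Kim, G. Manzini and N. Prezza, Compressing suffix trees by path decompositions, \emph{Proc. ICALP 2026}; full version arXiv:2506.14734.

\bibitem{CKPR} P. Charalampopoulos, T. Kociumaka, S. P. Pissis and J. Radoszewski, Faster algorithms for longest common substring, \emph{Proc. ESA 2021}.

\bibitem{FW} N. J. Fine and H. S. Wilf, Uniqueness theorems for periodic functions, \emph{Proc. Amer. Math. Soc.} 16 (1965), 109--114.

\bibitem{Jansen} C. J. A. Jansen, \emph{Investigations on nonlinear streamcipher systems: construction and evaluation methods}, Ph.D. thesis, Delft University of Technology, 1989.

\bibitem{KMP} J. K\"arkk\"ainen, G. Manzini and S. J. Puglisi, Permuted longest-common-prefix array, \emph{Proc. CPM 2009}, LNCS 5577, 181--192.

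\bibitem{KK1} D. Kempa and T. Kociumaka, String synchronizing sets: sublinear-time BWT construction and optimal LCE data structure, \emph{Proc. STOC 2019}; full version arXiv:1904.04228.

\bibitem{KK2} D. Kempa and T. Kociumaka, Resolution of the Burrows--Wheeler transform conjecture, \emph{Proc. FOCS 2020}; arXiv:1910.10631.

\bibitem{Li} C. Li, A survey on complexity measures for pseudo-random sequences, arXiv:2405.08479, 2024.

\bibitem{LZXS} S. Liang, X. Zeng, Z. Xiao and Z. Sun, Binary sequences with length $n$ and nonlinear complexity not less than $n/2$, arXiv:2108.11859, 2021.

\bibitem{LKK} K. Limniotis, N. Kolokotronis and N. Kalouptsidis, On the nonlinear complexity and Lempel--Ziv complexity of finite length sequences, \emph{IEEE Trans. Inf. Theory} 53 (2007), 4293--4302.

\bibitem{Nied} H. Niederreiter, The linear complexity profile and the jump complexity of keystream sequences, \emph{Proc. EUROCRYPT '90}, LNCS 473, 174--188.

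\bibitem{RK} P. Rizomiliotis and N. Kalouptsidis, Results on the nonlinear span of binary sequences, \emph{IEEE Trans. Inf. Theory} 51 (2005), 1555--1563.

\bibitem{ST} D. D. Sleator and R. E. Tarjan, A data structure for dynamic trees, \emph{J. Comput. System Sci.} 26 (1983), 362--391.

\bibitem{SW} Z. Sun and A. Winterhof, On the maximum order complexity of the Thue--Morse and Rudin--Shapiro sequence, arXiv:1910.13723, 2019.

\bibitem{YLZ} Q. Yuan, C. Li and X. Zeng, The structure and enumeration of periodic binary sequences with high nonlinear complexity, arXiv:2602.01134, 2026.

\bibitem{YLZHH} Q. Yuan, C. Li, X. Zeng, T. Helleseth and D. He, Further investigations on nonlinear complexity of periodic binary sequences, arXiv:2404.16313, 2024.

\end{thebibliography}
\end{document}
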